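# On the Number of Negatives Needed for Triplet Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Triplet metric learning uses $n_+$ positive and $n_-$ negative examples, and its known guarantees ask for as many of one kind as of the other. We study how many negatives are really needed. Suppose some Mahalanobis metric on $\mathbb R^d$ makes squared distances to negatives $\zeta$ times larger than those between positives. For $4\le\zeta\le d/40$, the minimax triplet error of learners that output such a metric has order $d/n_++d/(\zeta n_-)$. Thus a large margin saves negatives but no positives. A convex program attains this rate and tolerates noise. For unrestricted learners and a target metric of rank $r$, the second term is multiplied by $r/(r+\log(\zeta n_+/d))$, up to a factor $\log\zeta$, until $n_+$ becomes exponential in $d/\zeta$. Finally, the sample complexity of learning without negatives is determined by the approximate rank of the identity matrix.

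## 1. Introduction

Triplet learning seeks a dissimilarity under which an anchor is closer to a positive example than to a negative one. Chen et al. (2023) analysed it in a two-sample model, where anchors and positives share one distribution and negatives follow another. Their high-probability bounds for stochastic gradient descent (SGD) and regularized risk minimization (RRM) contain the term $n_+^{-1/2}+n_-^{-1/2}$. Their fast rate is stated for $n_+\asymp n_-$, and their Remark 2 concludes that the two samples should be balanced.

Their application is Mahalanobis metric learning with a margin, and there the samples play different roles. Positives show which directions the metric must shrink, and the learner may stretch every other direction without seeing a negative. We therefore ask: *how many negatives does triplet metric learning need, and how far can positives replace them?* Our contributions are as follows.

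- *An asymmetric minimax rate.* Log-determinant RRM is sensitive to $O(d)$ positives but to only $O(d/\zeta)$ negatives. This gives the rate $d/n_++d/(\zeta n_-)$ with no bound on the inputs, and we prove a matching lower bound. The algorithms of Chen et al. can need $\zeta$ times as many negatives.
- *The exchange rate between the samples.* Extra positives cannot improve the negative term for a learner that outputs a Mahalanobis metric. For unrestricted learners they improve it logarithmically. For every fixed $\zeta$ we determine this trade-off up to constants over an exponentially long range of $n_+$. We also characterize learning with $n_-=0$.

## 2. Related Work

**Sample complexity of metric learning.** Verma and Branson (2015) and Jain, Mason and Nowak (2017) treat norm-bounded and low-rank Mahalanobis metrics. Alon et al. (2024) learn embeddings of a finite set from independent triplets, including triplets with a multiplicative margin. Arvanitakis et al. (2026) determine the VC dimension of that margin problem. These bounds have a single sample size, so they do not separate the costs of the two classes. Gautheron et al. (2019) give a stability bound for imbalanced metric learning with a Frobenius penalty. We know of no earlier minimax rate for metric learning in which the two classes have different costs.

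**Stability and leave-one-out analysis.** Nguyen-Cung and Nguyen (2026) removed the factor $\log n$ from the general uniform stability bound. This leaves the sampling terms above unchanged. Our objective is that of Davis et al. (2007) with hinge penalties. Counting leave-one-out errors through Lagrange multipliers is classical for support vector machines (Vapnik 1998), and without negatives our multiplier identity is essentially that of John (1948). Theorem 1 adapts the martingale argument of Aden-Ali et al. (2023).

**Combinatorial tools.** Our unrestricted learner uses the one-inclusion graph of Haussler, Littlestone and Warmuth (1994). We control this graph by extending the rank argument of Alon (2009) from points to random sets. The lower bounds use rarely observed atoms, as in Ehrenfeucht et al. (1989).

## 3. Preliminaries

Notation is collected in Supplementary Material A.

### 3.1 Triplet metric learning

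The sample $S$ consists of independent points $x_1,\dots,x_{n_+}\sim P_+$ and $y_1,\dots,y_{n_-}\sim P_-$ in $\mathbb R^d$. For fresh independent $x,\tilde x\sim P_+$ and $y\sim P_-$, the risk of a dissimilarity $g$ is
$$R(g)=\Pr[g(x,\tilde x)\ge g(x,y)].$$
For a matrix $w\succeq0$, put $h_w(x,x')=(x-x')^\top w(x-x')$ and $R(w)=R(h_w)$.

**Definition 1 (Separation).** The pair $(P_+,P_-)$ belongs to $\mathcal P(d,r,\zeta)$ if some $w^*\succeq0$ of rank at most $r$ and trace at most $d$ satisfies, almost surely,
$$h_{w^*}(x,\tilde x)\le1,\qquad h_{w^*}(x,y)\ge\zeta .$$

Once positive pairs are normalized in this way, $\zeta$ agrees with the margin of Chen et al. up to an additive 1. The inputs are unbounded, so the trace condition only fixes a unit of length. Any other known trace bound gives the same results after rescaling.

A *metric learner* outputs $h_w$ for some $w\succeq0$ of any rank. An *unrestricted learner* outputs any measurable $g$. Both may be randomized. We write $\mathfrak M_{\rm met}$ and $\mathfrak M_{\rm all}$ for their minimax expected risks over $\mathcal P(d,r,\zeta)$. Unless stated otherwise, $d\ge2$, $1\le r\le d$, $\zeta\ge4$, $n_+\ge8$ and $n_-\ge2$. The constants $c,C>0$ are absolute.

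### 3.2 Leave-one-triplet-out stability

**Definition 2.** Let $A$ be a deterministic algorithm that accepts all sample sizes and ignores the order within each class. Then $\mathrm{loo}(A,S)$ is the fraction of triplets $(x_i,x_j,y_k)$, $i\ne j$, that are misranked by $A(S\setminus\{x_i,x_j,y_k\})$.

By exchangeability, $\mathbb ER(A(S))$ equals the expectation of $\mathrm{loo}$ on a sample with two more positives and one more negative.

## 4. Main Results

All proofs are in Supplementary Material B.

### 4.1 Stability-based risk bounds

**Theorem 1.** Suppose $\mathrm{loo}(A,S')\le\gamma$ almost surely for samples $S'$ with at least $n_+/2$ positives and $n_-/2$ negatives. Let $\delta\in(0,1/e)$. One can run $A$ on $O(\log(1/\delta))$ subsamples of $S$ and select an output whose risk is at most
$$C\Big(\gamma+\frac{\log(1/\delta)}{\min\{n_+,n_-\}}\Big)$$
with probability at least $1-\delta$.

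### 4.2 Risk bounds for log-determinant RRM

Fix weights $a,b>0$. From now on, $A(S)$ is the minimizer over $w\succ0$ of
$$F_S(w)=a\sum_{i\ne j}[h_w(x_i,x_j)-1]_++b\sum_{i,k}[2-h_w(x_i,y_k)]_++\operatorname{tr}w-\log\det w. \tag{1}$$
The weights stay fixed when points are added or deleted. The program pushes negatives only to level 2, although level $\zeta$ is available. This unused margin limits their influence.

**Lemma 1.** For any sample $S$ and any $w^\circ\succeq0$, put $w=A(S)$ and
$$K=d+\operatorname{tr}w^\circ+a\sum_{i\ne j}[h_{w^\circ}(x_i,x_j)-1]_++b\sum_{i,k}[\zeta-h_{w^\circ}(x_i,y_k)]_+ .$$

1. At most $2K/a$ ordered pairs have $h_w(x_i,x_j)>1$. At most $2K/(\zeta b)$ pairs have $h_w(x_i,y_k)<2$.
2. One can mark at most $60K$ positives and $48K/\zeta$ negatives so that deleting any three or fewer unmarked points gives an output $w'$ with $\frac23w\prec w'\prec\frac43w$.

To measure noise, define
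$$\mathcal L(w)=\mathbb E[h_w(x,\tilde x)-1]_++\mathbb E[1-h_w(x,y)/\zeta]_+ .$$

**Theorem 2.** Let $\rho=\frac1{n_+}+\frac1{\zeta n_-}$, $a=\frac1{\rho n_+^2}$ and $b=\frac1{\rho\zeta n_+n_-}$. For arbitrary $P_+,P_-$,
$$\mathbb ER(A(S))\le C\inf_{w^\circ\succeq0}\big\{\mathcal L(w^\circ)+(d+\operatorname{tr}w^\circ)\rho\big\}.$$
On $\mathcal P(d,r,\zeta)$, the matrix $\hat w$ selected by Theorem 1 satisfies, with probability at least $1-\delta$,
$$R(\hat w)\le C\Big(\frac{d+\log(1/\delta)}{n_+}+\frac{d/\zeta+\log(1/\delta)}{n_-}\Big).$$

### 4.3 The minimax rate of metric learners

**Theorem 3.** For every $r$ and every $4\le\zeta\le d/40$,
$$\mathfrak M_{\rm met}\asymp\min\Big\{1,\ \frac d{n_+}+\frac d{\zeta n_-}\Big\}.$$
For $\zeta\ge3d$, we have $\mathfrak M_{\rm met}\asymp\min\{1,d/n_+\}$, even when $n_-=0$.

**Remark 1.** Each term is necessary however large the other sample is. The lower bound $c\min\{1,d/n_+\}$ holds for all $\zeta$ and also for unrestricted learners.

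### 4.4 Trading positives for negatives

A negative is hard to recognize when it can hide among positives. The next lemma limits how many can hide at once. Given a list $u_1,\dots,u_N\in\mathbb R^d$, call $T\subseteq[N]$ *separable* if some $G\in\mathbb R^{r\times d}$ has $\|Gu_j\|^2\ge\zeta$ for $j\in T$ and $\|Gu_j\|^2\le1$ for $j\notin T$.

**Lemma 2.** Let $k,s\ge1$ be integers. Let $T$ be a random separable set of size $s$ with $\Pr[B\subseteq T]\le\zeta^{-2k|B|}$ for all $B\subseteq[N]$. Then $ks<50dr/\zeta$.

**Lemma 3.** Let $k\ge1$ be an integer and $s=\lceil50dr/(k\zeta)\rceil$. From $p\ge1$ positives and $q$ negatives one can learn $f:\mathbb R^d\to\{0,1\}$ such that, on $\mathcal P(d,r,\zeta)$,
$$\Pr[f(y)=0]\le\frac{s-1}{q+1},\qquad\Pr[f(x)=1]\le\frac{2s\zeta^{2k}}p .$$
These probabilities include the training sample.

Combining this classifier with the metric from (1) gives the trade-off.

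**Theorem 4.** Let $n_+\ge d$ and $\Lambda=\log(\zeta n_+/d)$. Then
$$\mathfrak M_{\rm all}\le C\Big(\frac d{n_+}+\frac d{\zeta n_-}\cdot\frac r{r+\Lambda/\log\zeta}\Big).$$
If $\Lambda\le d/(800\zeta)$, then also
$$\mathfrak M_{\rm all}\ge c\min\Big\{1,\ \frac d{n_+}+\frac d{\zeta n_-}\cdot\frac r{r+\Lambda}\Big\}.$$

**Remark 2.** After truncation at 1, the bounds differ by a factor $O(\log\zeta)$. They match up to absolute constants when $\Lambda\le r$. In that range the convex program (1) is optimal among all learners.

For the extreme case $n_-=0$, let $N(d,\epsilon)$ be the largest order of a real square matrix with rank at most $d$, unit diagonal, and off-diagonal entries in $[-\epsilon,\epsilon]$.

**Theorem 5.** If $n_-=0$, then for every $r$,
$$c\min\Big\{1,\frac{N(d,\frac1{3\sqrt\zeta})}{n_+}\Big\}\le\mathfrak M_{\rm all}\le\frac{N(d,\frac1{\sqrt\zeta})}{n_+}.$$

**Remark 3.** Random sign vectors give $N(d,\epsilon)\ge\lfloor e^{d\epsilon^2/4}\rfloor$. The bound of Alon (2009), which is the case $r=s=1$ of Lemma 2, gives $N(d,\zeta^{-1/2})<\zeta^{2\lceil50d/\zeta\rceil}$. So for $\zeta\le d/40$, unrestricted learners can dispense with negatives at an exponential price in positives. Metric learners cannot do so at any price (see B.5).

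| Learner | Margin | Positive term | Negative term |
|---|---|---|---|
| SGD and RRM (Chen et al., Theorems 2–3; sampling terms, surrogate loss) | any | $n_+^{-1/2}$ | $n_-^{-1/2}$ |
| Best metric learner | $4\le\zeta\le d/40$ | $d/n_+$ | $d/(\zeta n_-)$ |
| Best metric learner | $\zeta\ge3d$ | $d/n_+$ | none |
| Best unrestricted learner | $4\le\zeta\le d/(800\Lambda)$ | $d/n_+$ | $\frac d{\zeta n_-}\cdot\frac r{r+\Lambda}$, up to $\log\zeta$ |

*Table 1: Dependence on the two sample sizes.*

## 5. Applied to the Design of Training Sets

**Corollary 1.** Let $4\le\zeta\le d/40$ and $0<\varepsilon\le c$. For a metric learner to reach expected risk $\varepsilon$ on $\mathcal P(d,r,\zeta)$, order $d/\varepsilon$ positives and order $d/(\zeta\varepsilon)$ negatives are necessary and sufficient.

The saving depends on the algorithm.

**Proposition 1.** Use the triplet metric loss of Chen et al. with either SGD started at zero or RRM with a squared Frobenius penalty. For every $\zeta$, every $n_+$ and every tuning, the worst-case expected risk on $\mathcal P(d,1,\zeta)$ is at least $c\min\{1,d/n_-\}$.

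These algorithms therefore need order $d/\varepsilon$ examples of each class, although the problem itself needs far fewer negatives.

## 6. Conclusion

A margin $\zeta$ divides the number of negatives needed for triplet metric learning by $\zeta$ and leaves the number of positives unchanged. Further savings require leaving the Mahalanobis class, and they grow only logarithmically with $n_+$ until an exponential threshold. Supplementary Material C lists what remains open.

# Supplementary Material

## A. Notations

| Notation | Meaning |
|---|---|
| $[N]$, $[t]_+$ | $\{1,\dots,N\}$ and $\max\{t,0\}$ |
| $e_i$, $\delta_u$ | a standard basis vector and the point mass at $u$ |
| $\langle w,w'\rangle$ | $\operatorname{tr}(ww')$ for symmetric matrices |
| $\preceq$, $\prec$ | the semidefinite order and its strict version |
| $\asymp$ | equality up to absolute constant factors |

## B. Proofs of Main Results

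### B.1 Proof of Theorem 1

Let $X_t\in\{0,1\}$ be adapted variables with conditional means $p_t$. The conditional mean of $e^{\theta X_t}$ is at most $\exp((e^\theta-1)p_t)$. Taking $\theta=\pm1$ and applying Markov's inequality, each of
$$\sum X_t\le(e-1)\sum p_t+L,\qquad(1-e^{-1})\sum p_t\le\sum X_t+L \tag{2}$$
fails with probability at most $e^{-L}$.

Put $m=\min\{\lfloor n_+/8\rfloor,\lfloor n_-/4\rfloor\}$. If $m=0$ the claim is trivial. Otherwise, reserve $m$ disjoint triplets for validation and call the remaining sample $S_0$. For $1\le t\le m$, obtain $S_t$ by deleting the last two positives and the last negative of $S_{t-1}$. Every $S_t$ keeps at least half of each class. Let $X_t$ indicate that $A(S_t)$ misranks the triplet deleted at step $t$.

We apply (2) under two filtrations.

- Reveal the ordered samples $S_m,S_{m-1},\dots,S_0$ in turn. Then $X_t$ has conditional mean $R(A(S_t))$.
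- Reveal the two classes of $S_0$ as multisets, and then the deleted triplets for $t=1,\dots,m$. Then $X_t$ has conditional mean $\mathrm{loo}(A,S_{t-1})\le\gamma$.

Hence, with probability at least $1-2e^{-L}$,
$$\frac1m\sum_{t=1}^mR(A(S_t))\le e\gamma+\frac{4L}m .$$

Draw $J=\lceil\log_2(2/\delta)\rceil$ independent uniform indices $t\in[m]$. With probability at least $1-\delta/2$, one of the candidates $A(S_t)$ has risk at most twice this average. Select the candidate with the fewest validation errors. By (2), except with probability $2Je^{-L}$, its risk is at most $e$ times the best candidate's risk plus $4L/m$. Taking $L=\log(4(J+1)/\delta)$ finishes the proof. ∎

### B.2 Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** The objective (1) is strictly convex and diverges at infinity and at the boundary of the cone. It therefore has a unique minimizer $w$. With $u_{ij}=x_i-x_j$ and $v_{ik}=x_i-y_k$, optimality gives
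$$w^{-1}=I+\sum\alpha_{ij}u_{ij}u_{ij}^\top-\sum\beta_{ik}v_{ik}v_{ik}^\top . \tag{3}$$
Here $\alpha_{ij}\in[0,a]$ equals $0$ if $h_w(x_i,x_j)<1$ and $a$ if $h_w(x_i,x_j)>1$. Likewise, $\beta_{ik}\in[0,b]$ equals $0$ if $h_w(x_i,y_k)>2$ and $b$ if $h_w(x_i,y_k)<2$.

Write $\bar\alpha=\sum\alpha_{ij}$ and $\bar\beta=\sum\beta_{ik}$. Call $\alpha_{ij}h_w(x_i,x_j)$ and $\beta_{ik}h_w(x_i,y_k)$ the *masses* of the corresponding terms. Their respective totals satisfy $M_+\ge\bar\alpha$ and $M_-\le2\bar\beta$.

Pairing (3) with $w$ gives $d=\operatorname{tr}w+M_+-M_-$, so
$$\bar\alpha\le M_+\le d+2\bar\beta . \tag{4}$$
Pairing (3) with $w^\circ$ gives
$$0\le\langle w^{-1},w^\circ\rangle\le K-d+\bar\alpha-\zeta\bar\beta . \tag{5}$$
Together these imply $(\zeta-2)\bar\beta\le K$. Since $\zeta\ge4$,
$$\bar\beta\le2K/\zeta,\qquad M_-\le4K/\zeta\le K,\qquad\bar\alpha\le M_+\le2K .$$
Part 1 follows because every violated pair has a saturated multiplier.

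Mark a point if the terms containing it have total mass at least $1/12$. At most $12(2M_++M_-)\le60K$ positives and $12M_-\le48K/\zeta$ negatives are marked. Deleting up to three unmarked points removes terms of total mass $\mu<1/4$.

Write (3) as $w^{-1}=I+H_0+H_1$, where $H_1$ collects the removed terms. The new minimizer satisfies $w'^{-1}=I+H_0'$. The matrices $H_0$ and $H_0'$ are subgradients of the same convex function at $w$ and $w'$, so $\langle H_0'-H_0,w'-w\rangle\ge0$.

Let $t_1,\dots,t_d$ be the eigenvalues of $w^{-1/2}w'w^{-1/2}$, and put $\epsilon=\max_l|t_l-1|$. Then $|u^\top(w'-w)u|\le\epsilon\,u^\top wu$ for every $u$. Therefore
$$\frac{\epsilon^2}{1+\epsilon}\le\sum_l\frac{(t_l-1)^2}{t_l}=\langle w^{-1}-w'^{-1},w'-w\rangle\le\langle H_1,w'-w\rangle\le\epsilon\mu .$$
Since $\mu<1/4$, this gives $\epsilon<1/3$. ∎

**Proof of Theorem 2.** Take a sample $S'$ with $p$ positives and $q$ negatives, and let $w=A(S')$. Consider an unmarked triplet with $h_w(x_i,x_j)\le1$ and $h_w(x_i,y_k)\ge2$. After its deletion,
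$$h_{w'}(x_i,x_j)<\tfrac43<h_{w'}(x_i,y_k),$$
so it is ranked correctly. Counting the remaining triplets with Lemma 1 gives
$$\mathrm{loo}(A,S')\le K\Big(\frac{120}p+\frac{48}{\zeta q}+\frac2{ap(p-1)}+\frac2{\zeta bpq}\Big). \tag{6}$$
For the stated weights, this is at most $CK\rho$ whenever $p\ge n_+/2$ and $q\ge n_-/2$.

For $(p,q)=(n_++2,n_-+1)$ we have $\mathbb EK\le d+\operatorname{tr}w^\circ+C\mathcal L(w^\circ)/\rho$. This proves the first claim. On $\mathcal P(d,r,\zeta)$, the choice $w^\circ=w^*$ gives $K\le2d$ almost surely. Theorem 1 then gives the second claim. ∎

We record one more consequence. On $\mathcal P(d,r,\zeta)$, let $w=A(S)$ with $a=b=1$. Repeat the count above after adding either two fresh positives, or one fresh point of each class. Exchangeability gives
$$\Pr[h_w(x,\tilde x)\ge\tfrac43]\le\frac{Cd}{n_+},\qquad\Pr[h_w(x,y)\le\tfrac43]\le Cd\rho . \tag{7}$$
Both bounds hold for all $n_+,n_-\ge1$, and the first also holds for $n_-=0$.

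### B.3 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $\pi$ be the law of $T$, and fix a separating matrix $G_T$ for each set in its support. Define a square matrix indexed by this support:
$$M_{T,T'}=\sqrt{\pi(T)\pi(T')}\ \frac{\prod_{j\in T'}\|G_Tu_j\|^{2k}}{\prod_{j\in T}\|G_Tu_j\|^{2k}} .$$
Its trace is 1. For fixed $T'$, the numerator of the fraction is a polynomial of degree $\ell=2ks$ in the $dr$ entries of $G_T$. Scaling rows and columns does not increase rank, so
$$\operatorname{rank}M\le\binom{dr+\ell}{\ell}\le\big(e(1+dr/\ell)\big)^\ell .$$

After cancelling common factors, the fraction is at most $\zeta^{-k(s-|T\cap T'|)}$. For fixed $T'$, the hypothesis gives
$$\mathbb E_T\,\zeta^{2k|T\cap T'|}\le\sum_{B\subseteq T'}\zeta^{2k|B|}\Pr[B\subseteq T]\le2^s .$$
Thus $\|M\|_F^2\le2^s\zeta^{-\ell}\le(\sqrt2/\zeta)^\ell$.

Every real square matrix satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$. Hence $1+dr/\ell\ge\zeta/(e\sqrt2)>0.26\zeta$. Since $1\le0.25\zeta$, we get $dr/\ell>\zeta/100$, which is the claim. ∎

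**Proof of Lemma 3.** Reserve one positive and translate it to the origin. List the other training points and the test point in lexicographic order as $u_1,\dots,u_{p+q}$. Writing $w^*=G^\top G$ shows that the set of negative indices is almost surely separable. It has size $q$ or $q+1$.

Form a bipartite graph. Its *lower* vertices are the separable $q$-sets, its *upper* vertices are the separable $(q+1)$-sets, and its edges are inclusions.

*Claim.* Every nonempty induced subgraph has an upper vertex of degree at most $s-1$ or a lower vertex of degree at most $2s\zeta^{2k}$.

Suppose some subgraph has neither. Start at one of its upper vertices $U_0$. For $t=1,\dots,s$, move from $U_{t-1}$ to $U_t$ along two edges of the subgraph.

1. Move down by deleting an element of $U_0$. This is possible because $U_{t-1}$ has degree at least $s$ and only $t-1$ elements outside $U_0$.
2. Move up by adding an element outside $U_0$, chosen uniformly among those available. The current vertex lacks only $t\le s$ elements of $U_0$, so there are at least $s\zeta^{2k}$ choices.

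The set $T=U_s\setminus U_0$ has size $s$ and is separable in the list $(u_j)_{j\notin U_0}$. A union bound over the steps at which the elements of $B$ are added gives
$$\Pr[B\subseteq T]\le s^{|B|}(s\zeta^{2k})^{-|B|}=\zeta^{-2k|B|}.$$
Lemma 2 now contradicts the choice of $s$. This proves the claim.

Remove vertices supplied by the claim one at a time, using a fixed rule that depends only on the list. The training labels leave two candidates for the set of negative indices, one for each label of the test point. If exactly one candidate is separable, predict according to it. If both are, follow the one removed later. If neither is, predict arbitrarily. Let $f=1$ mean "negative".

An error requires an edge from the true vertex to a vertex removed later, in the direction of the test point. A repeated point lies on no edge, so ties in the list do not matter.

Condition on the origin and on the labelled multiset of points. A negative test point is uniform among $q+1$ negatives, and at most $s-1$ of them cause an error. A positive test point is uniform among $p$ positives, and at most $2s\zeta^{2k}$ of them cause an error. ∎

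### B.4 Upper bounds in Theorems 3–5

**Theorem 3.** The first upper bound follows from Theorem 2. For $\zeta\ge3d$, run (1) on the positives alone with $a=1$. Then (4) and (5) give $\langle w^{-1},w^*\rangle\le2d$, so $w^*\preceq2d\,w$. Hence $h_w(x,y)\ge3/2$ almost surely. The first bound in (7) gives expected risk at most $Cd/n_+$.

**Theorem 4.** Put $\lambda=\Lambda/\log\zeta$, so that $d/n_+=\zeta^{1-\lambda}$. If $\lambda\le8r$, Theorem 2 suffices. Otherwise take $k=\lfloor\lambda/4\rfloor$. Then $k\ge\max\{2r,\lambda/8\}$, and the integer $s$ in Lemma 3 is at most $8d$.

Split each class into halves. Learn $f$ from the first halves by Lemma 3. It satisfies
$$\Pr[f(y)=0]\le\frac{Cdr}{\lambda\zeta n_-},\qquad\Pr[f(\tilde x)=1]\le C\zeta^{1-\lambda/2}\le\frac C\lambda .$$
Learn $w$ from the second halves using (1) with $a=b=1$. Output
$$g(x,z)=f(z)\,h_w(x,z).$$

Since $w\succ0$ and $x\ne y$, we have $h_w(x,y)>0$ almost surely. An error therefore implies one of three events:

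- $f(y)=0$;
- $h_w(x,\tilde x)\ge4/3$;
- $f(\tilde x)=1$ and $h_w(x,y)\le4/3$.

The two conditions in the last event are independent. By (7),
$$\mathbb ER(g)\le C\Big(\frac{dr}{\lambda\zeta n_-}+\frac d{n_+}+\frac{d\rho}\lambda\Big).$$
This is the stated bound, because $\lambda>8r$.

**Theorem 5.** Translate $x_1$ to the origin. Set $f(z)=1$ if some linear functional $\phi$ has $\phi(z)=1$ and $|\phi(x_i)|\le\zeta^{-1/2}$ for all $i$. Otherwise set $f(z)=0$. Output $g(x,z)=f(z)$.

Almost surely $f(y)=1$: take $\phi(u)=y^\top w^*u/(y^\top w^*y)$ and apply Cauchy–Schwarz.

Now consider the $n_+$ exchangeable points $x_2,\dots,x_{n_+},\tilde x$. Keep those that receive label 1 when the others serve as training points. Evaluating their functionals on them gives a matrix of rank at most $d$, with unit diagonal and off-diagonal entries at most $\zeta^{-1/2}$ in absolute value. So at most $N(d,\zeta^{-1/2})$ points are kept, and $\Pr[f(\tilde x)=1]\le N(d,\zeta^{-1/2})/n_+$. ∎

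### B.5 Lower bounds in Theorems 3–5

We average over random problems, so we may take the learner to be deterministic. In each construction, $\operatorname{tr}w^*$ has a deterministic bound. A fixed rescaling of the inputs therefore enforces the trace condition. We use two observations.

**(O1)** Suppose $S^\circ$ is independent of $\xi$ and $\Pr[S\ne S^\circ]\le\varepsilon$. Let $\xi'$ be a copy of $\xi$ independent of everything else. Then the laws of $(S,\xi)$ and $(S,\xi')$ are within $2\varepsilon$ in total variation. Indeed, each is within $\varepsilon$ of the law of $(S^\circ,\xi)$.

**(O2)** Suppose $\|Gx\|\le1$ for all positives and $\|Gy\|\ge3\sqrt\zeta$ for all negatives. By the triangle inequality, $w^*=G^\top G/4$ satisfies both inequalities in Definition 1.

**The term $d/n_+$, for all learners.** Let $\xi_1,\dots,\xi_{d-1}$ be independent standard Gaussian vectors, and let $v$ be a unit vector orthogonal to them. Put
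$$\mu=\frac1{32\max\{n_+,d\}},\qquad\tau=\frac1{32(n_-+1)} .$$
Let $P_+$ give mass $\mu$ to each $\xi_j$ and the rest to $0$. To draw a negative, draw a standard Gaussian $z$ and replace it by $v$ if $|v^\top z|<\tau$. Replacement has probability at most $\tau$. The rank-one matrix $w^*=\zeta vv^\top/\tau^2$ separates this problem.

Fix $j$. Form $S^\circ$ by undoing all replacements and changing each occurrence of $\xi_j$ to $0$. Then (O1) applies to $\xi_j$ with $\varepsilon=1/16$. By symmetry, $\Pr[g(0,\xi_j')\ge g(0,z)]\ge1/2$. Hence
$$\Pr[g(0,\xi_j)\ge g(0,y)]\ge\tfrac12-\tfrac18-\tau\ge\tfrac14 .$$
The anchor is $0$ with probability at least $1/2$. Thus $\mathbb ER\ge(d-1)\mu/8\ge c\min\{1,d/n_+\}$.

**A common setting for the negative terms.** Given an integer $D\le d-1$, choose $m=\lfloor(d-1)/D\rfloor\ge d/(4D)$ disjoint blocks of $D$ coordinates, avoiding the last coordinate. Let $Q$ be the law of a uniform sign vector supported on a uniform block.

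Each construction has $s$ independent hidden points. Let $P_-$ give mass $\mu=1/(200\max\{n_-,s\})$ to each of them and the rest to $o=3\sqrt\zeta\,e_d$. A given hidden point is drawn in the sample with probability at most $1/200$.

**Metric learners.** Take $D=\lceil36\zeta\rceil$, which is at most $d-1$ when $\zeta\le d/40$. Let $s=m$ and $P_+=(\delta_0+Q)/2$. Choose a uniform coordinate $i_j$ in each block $j$, and hide the point $\xi_j=\frac12\sqrt D\,e_{i_j}$. The single row $G=e_d^\top+\sum_je_{i_j}^\top$ satisfies (O2).

Fix any $w\succeq0$, and let $t_j$ be its trace on block $j$.

- A fresh copy $\xi_j'$ has $\mathbb Eh_w(0,\xi_j')=t_j/4$. By Markov's inequality, $h_w(0,\xi_j')\le t_j/2$ with probability at least $1/2$.
- A uniform sign vector $z$ on block $j'$ has $\mathbb Eh_w(0,z)=t_{j'}$ and $\mathbb Eh_w(0,z)^2\le3t_{j'}^2$. By the Paley–Zygmund inequality, $h_w(0,z)\ge t_{j'}/2$ with probability at least $1/12$.
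- For independent uniform blocks, $t_{j'}\ge t_j$ with probability at least $1/2$.

So $w$ misranks $(0,z,\xi_j')$ with probability at least $1/48$. Apply (O1) for each $j$, forming $S^\circ$ by changing $\xi_j$ to $o$. The learned metric then misranks $(0,z,\xi_j)$ with probability at least $1/48-1/100\ge1/100$. Therefore
$$\mathbb ER\ge\frac{s\mu}{400}\ge c\min\Big\{1,\frac d{\zeta n_-}\Big\}.$$
For $n_-=0$ the same argument gives $\mathbb ER\ge c$. Together with the positive term, this completes Theorem 3.

**Unrestricted learners.** Note that $\Lambda>1$. Put $r'=\min\{r,\lfloor\Lambda\rfloor\}$ and $D=\lceil720\zeta\Lambda\rceil$. Then $D\le721\zeta\Lambda\le d-1$. In each block $j$, hide $r'$ independent uniform sign vectors $\xi_{j1},\dots,\xi_{jr'}$. Thus
$$s=mr'\ge c\,\frac d\zeta\cdot\frac r{r+\Lambda}.$$
Let $G$ have $l$-th row $\frac{3\sqrt\zeta}D\sum_j\xi_{jl}^\top$ for $l\le r'$, with $e_d^\top$ added to the first row. Every negative satisfies $\|Gy\|\ge3\sqrt\zeta$. To draw a positive, draw $z$ from $(\delta_0+Q)/2$ and replace it by $0$ if $\|Gz\|>1$. Then (O2) holds with rank at most $r$.

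For a fixed sign vector $z$ on a block, $\|Gz\|^2=\frac{9\zeta}D\sum_{l\le r'}Y_l^2$. The $Y_l$ are independent normalized Rademacher sums, so $\mathbb Ee^{Y_l^2/4}\le\sqrt2$. Hence
$$\Pr[\|Gz\|>1]\le2^{r'/2}e^{-D/(36\zeta)}\le e^{-19\Lambda}.$$
The probability that some training positive in a given block is replaced is therefore at most
$$\frac{n_+}me^{-19\Lambda}\le2884\,\Lambda e^{-18\Lambda}\le\frac1{200}.$$

Fix $(j,l)$. Form $S^\circ$ by undoing the replacements in block $j$ and changing the draws of atom $(j,l)$ to $o$. Replacements in other blocks do not involve $\xi_{jl}$. So (O1) applies with $\varepsilon=1/100$.

For uniform $(j,l)$, the fresh copy $\xi_{jl}'$ has law $Q$. By symmetry, $g(0,z)\ge g(0,\xi'_{jl})$ with probability at least $1/2$ for an independent $z\sim Q$. Allowing for replacement of the test positive, the actual triplet is misranked with probability at least $\frac12-\frac1{50}-e^{-19}\ge\frac14$. Thus
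$$\mathbb ER\ge s\mu/16\ge c\min\{1,s/n_-\}.$$
Together with the positive term, this completes Theorem 4.

**No negatives.** Let $N=N(d,\frac1{3\sqrt\zeta})\ge2$. Factor an extremal matrix as $(\phi_i^\top u_j)_{i,j\le N}$ with $\phi_i,u_j\in\mathbb R^d$. Choose $J$ uniformly in $[N]$ and set $P_-=\delta_{u_J}$. Let $P_+$ give mass $\mu=1/(16\max\{n_+,N\})$ to each $u_j$ with $j\ne J$, and the rest to $0$. The row $G=3\sqrt\zeta\,\phi_J^\top$ satisfies (O2).

Draw $S^\circ$ from the distribution with mass $\mu$ on all $N$ points and the rest on $0$. Obtain $S$ by changing $u_J$ to $0$. Let $I$ be uniform in $[N]\setminus\{J\}$. Apply (O1) to $\xi=(I,J)$ with $\varepsilon=1/16$. The law of $(I,J)$ is symmetric, so
$$\Pr[g(0,u_I)\ge g(0,u_J)]\ge\tfrac38 .$$
Hence $\mathbb ER\ge3(N-1)\mu/16$, which completes Theorem 5. ∎

### B.6 Proofs of Corollary 1 and Proposition 1

Corollary 1 is immediate from Theorem 3.

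For Proposition 1, take $P_+=\delta_0$. Let $P_-$ give mass $\mu=1/(2\max\{n_-,d\})$ to each $\sqrt\zeta e_j$ with $j<d$, and the rest to $\sqrt\zeta e_d$. The all-ones matrix has rank one and trace $d$, and it separates this problem.

Each $\sqrt\zeta e_j$ with $j<d$ is unseen with probability at least $1/2$. In that case no training loss depends on row or column $j$ of $w$, so both algorithms return $w_{jj}=0$. This negative is then at distance zero from the anchor, which is an error. Thus $\mathbb ER\ge(d-1)\mu/2$. Breaking ties at random would only halve the bound. ∎

## C. Discussion

**The factor $\log\zeta$.** Theorem 4 is tight only up to this factor in general, and its lower bound stops at $\Lambda\asymp d/\zeta$. By Theorem 5, finding the exact exponential threshold for learning without negatives amounts to finding the approximate rank of the identity. To our knowledge, the logarithmic gap in that problem is open.

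**Computation and noise.** The unrestricted learner of Theorem 4 is not known to be efficient, and its analysis assumes exact separation. Theorem 2 allows noise, but it pays a constant multiple of the surrogate risk. We have not determined the two-sample rate for the excess risk.
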